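# Tight Integrality Ratios for 0-Extension and Metric Labeling in the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karloff, Khot, Mehta, and Rabani showed that the earthmover relaxation has integrality ratio $\Omega(\log k)$ for METRIC LABELING with $k$ labels and $\Omega(\sqrt{\log k})$ for 0-EXTENSION with $k$ terminals. Chen and Zhu recently raised the second bound to $\Omega(\log^{1-\epsilon}k)$. The earthmover relaxation is no stronger than the second level of the Lasserre (sum-of-squares) hierarchy. We obtain tight bounds far higher in the hierarchy. With $n$ the number of nodes to be labeled, we prove

1. that for 0-EXTENSION with at most $k$ terminals, every level $r$ with $2\le r\le n/k$ has integrality ratio $\Theta(\log k/\log\log k)$, and that this becomes $\Theta(\min\{\log k/\log\log k,\sqrt A\})$ if the terminal metric has aspect ratio at most $A$;

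2. that for METRIC LABELING with an unrestricted number of labels, every level $r$ with $2\le r\le n$ has integrality ratio $\Theta(\log(2n/r))$, the lower bound using at most $n^2$ labels; and

3. that for every large fixed $k$, linear and semidefinite extended formulations of 0-EXTENSION of size polynomial in $n$ have integrality ratio $\Omega(\log k/\log\log k)$.

No complexity assumption is used.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An instance of 0-EXTENSION, a problem due to Karzanov [13], consists of a graph with nonnegative edge weights $w$, a set $T$ of $k$ *terminal* nodes, and a metric $d$ on $T$. One seeks a map $f$ from the nodes to $T$ that fixes the terminals and minimizes $\sum_{uv}w(u,v)\,d(f(u),f(v))$. In the METRIC LABELING problem of Kleinberg and Tardos [14], the elements of $T$ are *labels*, no node is fixed, and giving label $t$ to node $v$ incurs an additional cost $c(v,t)\ge0$. We write $n$ for the number of nodes to be labeled, not counting terminals.

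METRIC LABELING can be approximated within $O(\log k)$ [14, 9] and within $O(\log n)$ [1]. For 0-EXTENSION, the $O(\log k)$ guarantee of Calinescu et al. [3] was improved to $O(\log k/\log\log k)$ by Fakcharoenphol et al. [8]. Karloff et al. [12] obtained $O(\sqrt{\operatorname{diam}(d)})$, where $\operatorname{diam}(d)$ is the aspect ratio of $d$, its largest distance divided by its smallest nonzero distance. All of these guarantees hold relative to the *earthmover relaxation* of Chekuri et al. [5].

Karloff et al. [12] proved that this relaxation has integrality ratio $\Omega(\log k)$ for METRIC LABELING and $\Omega(\sqrt{\log k})$ for 0-EXTENSION. Schwartz and Tur [20] reached $\Omega(\log^{2/3}k)$ for the weaker metric relaxation of 0-EXTENSION. The best previous bound is that of Chen and Zhu [6], who prove $\Omega_\epsilon(\log^{1-\epsilon}k)$ for the earthmover relaxation, for every fixed $\epsilon>0$.

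Can stronger relaxations do better? Manokaran et al. [16] transferred earthmover gaps to a basic semidefinite program. Raghavendra and Steurer [18] showed that, for fixed $k$, such gaps survive the addition of $\Omega((\log\log n)^{1/4})$ Sherali–Adams rounds. Manokaran et al. also turned earthmover gaps into hardness results under the Unique Games Conjecture, a proof of which has been announced [17]. These results leave open what the Lasserre hierarchy achieves at a linear number of levels.

We answer this question. In Section 3 we prove a lower bound of $\Omega(\log(2n/r))$ for level $r$ on METRIC LABELING. In particular, the $\Omega(\log k)$ bound of [12] persists for $n^{1-\epsilon}$ levels, for every fixed $\epsilon>0$, on instances with $k\le n^2$. Section 4 contains our main result, Theorem 8: the ratio for 0-EXTENSION is $\Omega(\log k/\log\log k)$ even at level $n/k$. Thus, for fixed $k$, linearly many levels improve on the algorithm of [8] by at most a constant factor. Section 5 extends the bound to arbitrary formulations of polynomial size. Section 6 gives a rounding algorithm that matches Section 3.

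Several ingredients come from earlier work. Our fractional solutions are built by the method of Grigoriev [11] and Schoenebeck [19]. Labels that pair a node with an answer appear in [7], and the sum of a coarse metric and a truncated fine metric appears in [12]. The use of locally sparse graphs goes back to [2, 4]. The base graph in the Appendix is a tower of random extensions, as in [20, 6], and Chen and Zhu [6] already analyze such a tower by choosing representatives and by treating heavily and lightly occupied fibers separately.

Two steps are new. First, our tower is analyzed by an induction that loses nothing from one stage to the next, so it can have $\Theta(\log\log k)$ stages. Second, a resampling argument converts the tower into an instance built from linear equations. This argument remains valid when nodes are assigned to terminals unrelated to their own equations.

## 2. PRELIMINARIES

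Graphs may have parallel edges but no loops. Throughout, $g$ is a sufficiently large integer, and $o(1)$ refers to $g\to\infty$.

A real function of an assignment has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ nodes. A *level-$r$ solution* is a linear functional $\tilde E$ on the functions of degree at most $2r$ such that $\tilde E1=1$ and $\tilde Ep^2\ge0$ for all $p$ of degree at most $r$. Its value is $\tilde E[\text{cost}]$. It induces consistent *local distributions* on the labels of all sets of at most $r$ nodes. For $r\ge2$, the distributions on pairs form an earthmover solution of the same value. Hence the upper bounds quoted above apply to every level $r\ge2$.

### 2.1 Sparse Graphs

A graph is *$\lambda$-sparse* if each of its subgraphs satisfies $|E|\le(1+1/\lambda)|V|$.

**LEMMA 1.** *Let $1\le h\le\lambda$ be an integer. From a $\lambda$-sparse graph one can delete a random set of edges, each edge with probability at most $3/h$, so that all remaining components have diameter at most $3h$.*

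PROOF. Any $s$ edges touch at least $s\lambda/(\lambda+1)$ vertices. By Hall's theorem, the edge–vertex incidence graph has a fractional matching covering each edge to the extent $\lambda/(\lambda+1)$. Write it as a convex combination of matchings, sample one, and delete the unmatched edges. Each component now has at most one cycle. From each cycle longer than $h$, delete a uniformly random edge.

Root each component at its cycle, or at any vertex if it has none. Delete the edges between depths $t$ and $t+1$ for all $t$ in a random residue class modulo $h$. The diameters are now at most $3h$, and each edge was deleted with probability at most $1/\lambda+2/h$. □

Suppose that the vertices of a graph are divided into *fibers* of size $M$. Given $\gamma>0$, call a subgraph *light* if it has at most $\gamma M$ vertices in each fiber. An *obstruction* is a light connected subgraph with $t$ vertices and $t+\lfloor t/\lambda\rfloor+1$ edges, for some $t$. In a graph without obstructions, every light subgraph is $\lambda$-sparse.

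**LEMMA 2.** *Let $\lambda\ge2$ be an integer, $\Delta\ge8$, and $\Delta^{5\lambda}\gamma\le1/2$. Give the edges nonnegative weights such that weighted degrees are at most $\Delta$ and the total weight between two vertices depends only on their fibers. Let the weight of a subgraph be the product of its edge weights. Then the obstructions meeting a given fiber have total weight at most $2\Delta^{5\lambda}\gamma$.*

PROOF. Put $j=\lfloor t/\lambda\rfloor+1$. An obstruction on $t$ vertices consists of a tree rooted in the given fiber and $j+1$ further edges. There are at most $4^t$ ordered rooted tree shapes, so the trees have total weight at most $M(4\Delta)^t$. The edges inside a light set of $t$ vertices have total weight at most $t\Delta\min\{\gamma,t/M\}$. Since $t<\lambda j$, the obstructions on $t$ vertices weigh at most
$$M(4\Delta)^t\,\frac{(t\Delta)^{j+1}}{(j+1)!}\,\gamma^j\frac tM\le\left[(8\Delta)^\lambda(e\Delta\lambda)^2\gamma\right]^j.$$
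At most $\lambda$ values of $t$ correspond to each $j$, and $\lambda(8\Delta)^\lambda(e\Delta\lambda)^2\le\Delta^{5\lambda}$. Sum over $j\ge1$. □

An *$(M,\beta)$-sample* of a graph $B$ has a fiber of $M$ vertices over each vertex of $B$, and $\beta M|E(B)|$ independent random edges. To draw an edge, pick a uniform edge of $B$ and a uniform vertex over each of its ends.

Suppose that the expected degrees are at most $\Delta$. Apply Lemma 2 to the graph of all possible outcomes of all draws, weighted by their probabilities. With probability at least
$$1-2|V(B)|\Delta^{5\lambda}\gamma,\tag{1}$$
every subgraph of the sample on at most $\gamma M$ vertices is $\lambda$-sparse.

### 2.2 Fractional Solutions

Given $g$ and $\Delta\ge8$, put
$$\kappa=10\lceil\log_2\Delta\rceil,\qquad D=20\kappa g,\qquad F=\mathbb F_2^D.$$
Fix a list $S$ of $8D$ vectors of $F$ such that each nonzero linear functional is nonzero on at least a quarter of them. A random list fails with probability at most $2^De^{-D}<1$, so $S$ exists. A *step* is a sum of at most $\kappa$ members of $S$. Then
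$$\#\{\text{sums of at most }g\text{ steps}\}\le\sum_{i\le\kappa g}\binom{8D}{i}\le(160e)^{D/20}\le2^{D/2}.\tag{2}$$

**LEMMA 3.** *Let $H$ be an $(M,\beta)$-sample of $B$ with expected degrees at most $\Delta$. Let $r\ge2$ and $M\ge r|V(B)|\Delta^{7000g}$. With probability at least $0.9$, one can declare at most a $1/g$ fraction of the edges exceptional, including all edges on cycles of length at most $g$, so that the following holds.*

*For every choice of shifts $\sigma_e\in F$, there is a level-$r$ solution over assignments $a:V(H)\to F$ under which $a_u+a_v+\sigma_e$ is a step with probability one for each nonexceptional edge $e=uv$.*

PROOF. For each edge $e$, let $W_e$ be the span of $\kappa$ independent random members of $S$. Put $\ell=100g$. The spaces along a given path of $\ell$ edges fail to span $F$ with probability at most $2^D(3/4)^{\kappa\ell}\le\Delta^{-2\ell}$. Declare an edge exceptional if it lies on such a failing path or on a cycle of length at most $\ell$.

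Through a given edge, the expected number of paths of length $\ell$ is at most $\ell\Delta^\ell$, and the expected number of these short cycles is at most $\ell\Delta^\ell/M$. So the edge is exceptional with probability at most $2\ell\Delta^{-\ell}$.

Put $\gamma=1/(40|V(B)|\Delta^{60\ell})$. By Markov's inequality and (1), with probability at least $0.9$ the exceptional fraction is at most $1/g$ and all subgraphs on at most $\gamma M$ vertices are $12\ell$-sparse. Fix such an outcome, and put $s_0=\gamma M/2\ge16\ell r$.

A *flow* $y$ gives each nonexceptional edge a vector $y_e\in W_e^\perp$. Its boundary is $(\partial y)_v=\sum_{e\ni v}y_e$. Write $|\cdot|$ for support size. We claim that
$$|y|\le s_0\quad\Longrightarrow\quad|\partial y|\ge|y|/(4\ell).\tag{3}$$
Let the support graph of $y$ have $s$ edges and $t\le2s$ vertices. Call a vertex of this graph *special* if its degree is not two or its boundary is nonzero. At any other vertex, both edges carry the same nonzero vector. Therefore every path of $\ell$ edges has a special interior vertex, since otherwise a nonzero vector would be orthogonal to $F$.

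All cycles are longer than $\ell$, so the $Q$ special vertices cut the support graph into $P\ge s/\ell$ paths. Sparsity gives $P-Q=s-t\le s/(6\ell)$. A special vertex with zero boundary has degree at least three, so $2P\ge3Q-2|\partial y|$. Hence $2|\partial y|\ge P-3(P-Q)\ge s/(2\ell)$, proving (3).

Call a flow *small* if $|y|\le s_0/2$. By (3), a small flow is determined by its boundary, and a sum of two small flows is small whenever its boundary has size at most $2r$. For $z\in F^{V(H)}$ with $|z|\le2r$, let $\chi_z(a)=(-1)^{\sum_v\langle z_v,a_v\rangle}$. These characters form a basis of the functions of degree at most $2r$. Define
$$\tilde E\chi_z=\begin{cases}(-1)^{\sum_e\langle y_e,\sigma_e\rangle}&\text{if }z=\partial y\text{ for a small flow }y,\\0&\text{otherwise.}\end{cases}$$
Among vectors with support size at most $r$, write $z\sim z'$ if $z+z'$ is the boundary of a small flow. This is an equivalence relation. The matrix $(\tilde E\chi_z\chi_{z'})$ vanishes between different classes. On the class of $z_0$, its entries are $\tilde E\chi_{z+z_0}\cdot\tilde E\chi_{z'+z_0}$. So it is positive semidefinite, and $\tilde E$ is a level-$r$ solution.

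Finally, flows on a single nonexceptional edge give $\tilde E(-1)^{\langle y_e,a_u+a_v+\sigma_e\rangle}=1$ for all $y_e\in W_e^\perp$. Thus $a_u+a_v+\sigma_e\in W_e$ with probability one, and every element of $W_e$ is a step. □

Given a graph $G$ with shifts $\sigma_e$, its *label graph* has vertex set $V(G)\times F$. It joins $(u,a)$ to $(v,a+\sigma_e)$ for each edge $e=uv$, and to $(u,a+s)$ for each nonzero step $s$. Let $\delta_G$ be the minimum of $g$ and the distance in the label graph.

## 3. INTEGRALITY RATIO FOR METRIC LABELING

We may assume that $n/r$ is large, since a ratio is always at least one. We may also assume $n=2M$, adding an isolated node of zero cost if necessary. Put $\Delta=16$, and take the largest $g$ with $M\ge2r\Delta^{7000g}$. Then $g=\Theta(\log(n/r))$.

Let $H$ be an $(M,16)$-sample of a single edge that satisfies the conclusion of Lemma 3. Choose independent uniform shifts, and let $G$ be $H$ without its exceptional edges. The input graph is $H$, with equal edge weights summing to one. The labels are $V(H)\times F$, with metric $\delta_G$. There are $n2^D\le n^2$ of them. Node $v$ pays nothing for a label $(v,a)$ and pays $g$ for any other label.

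Give $v$ the label $(v,a_v)$, with $a$ governed by Lemma 3. Nonexceptional edges have length at most $2$, so this level-$r$ solution has value at most $3$.

**THEOREM 4.** *For some choice of shifts, every labeling costs at least $g/3$. Consequently, for $2\le r\le n$, level $r$ has integrality ratio $\Omega(\log(2n/r))$ on METRIC LABELING instances with $n$ nodes and at most $n^2$ labels.*

PROOF. It suffices to consider labelings $v\mapsto(v,a_v)$. Call $e=uv$ *close* if $a_u+a_v+\sigma_e$ is a sum of at most $g$ steps. By (2), the probability that some $a$ makes at least half of the $16M$ edges close is at most $2^{2MD}2^{16M}2^{-4MD}<1$. Fix shifts for which this does not happen.

Suppose that $e=uv\in E(G)$ has length less than $g$. A shortest path between its labels projects to a walk from $u$ to $v$, which together with $e$ forms a closed walk of length at most $g$. As $G$ has girth greater than $g$, the closed walk uses each edge an even number of times. So $e$ is close. Hence at least a $1/2-1/g$ fraction of the edges have length $g$. □

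## 4. INTEGRALITY RATIO FOR 0-EXTENSION

In 0-EXTENSION we cannot confine $v$ to the labels $(v,a)$. We can only attach it to a terminal by an edge of small weight. The following lemma, proved in the Appendix, supplies a geometry in which this weak attachment is enough.

**LEMMA 5.** *There is a constant $c_1>0$ with the following property. For every large $g$ there are a connected graph $X$ with maximum degree $O(1)$ and at most $g^{O(g)}$ vertices, a nonempty set $U\subseteq V(X)$, and a semimetric $d_0$ on $V(X)$ that is $O(g^2)$ everywhere and at most $1$ on edges. With $d_1=\max\{d_0,g\}$ on pairs of distinct vertices and $d_1(x,x)=0$, every $f:V(X)\to V(X)$ satisfies*
$$\mathop{\rm avg}_{xx'\in E(X)}d_1(f(x),f(x'))+\frac1g\mathop{\rm avg}_{x\in U}d_1(x,f(x))\ge c_1g.$$

We sample twice, once to define the terminals and once to define the nonterminals.

### 4.1 The Terminals

Put $\Delta=g^9$ and $M_1=|V(X)|^2\Delta^{7g}$. Let $G$ be an $(M_1,g^8)$-sample of $X$ with independent uniform shifts. The terminal set is $T=V(G)\times F$. Write $\pi$ for the projections of $V(G)$ and $T$ to $V(X)$, and define
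$$d(s,t)=d_0(\pi s,\pi t)+\delta_G(s,t).$$
Since $D=O(g\log g)$, we have $|T|\le g^{O(g)}$. Also $\operatorname{diam}(d)=O(g^2)$. For $f:V(G)\to T$, put
$$\operatorname{att}(f)=\frac1g\mathop{\rm avg}_{u:\,\pi u\in U}d((u,0),f(u)),\qquad\operatorname{cost}_G(f)=\mathop{\rm avg}_{uv\in E(G)}d(f(u),f(v))+\operatorname{att}(f).$$

**LEMMA 6.** *For some outcome, $G$ has maximum degree at most $\Delta$ and $\operatorname{cost}_G(f)\ge c_1g/50$ for every $f$.*

PROOF. The difficulty is that $d$ depends on the edges whose lengths we are measuring. Let $Z$ be a uniformly random set consisting of exactly a $g^{-2}$ fraction of the draws, and let $G_0=G-Z$.

Use a Chernoff bound, and (1) with $\lambda=g$ and $\gamma=1/(|V(X)|\Delta^{6g})$. With probability $1-o(1)$, the graph $G$, and hence $G_0$, has maximum degree at most $\Delta$, and its subgraphs on at most $|V(X)|\Delta^g$ vertices are $g$-sparse. Condition on $Z$ and on a $G_0$ with these two properties, including its shifts. The edges of $Z$, with their shifts, remain independent and identically distributed.

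Fix $f$, and let $\varphi(u)\in V(G)$ be the first coordinate of $f(u)$. For a freshly drawn edge $e=uv$, define
$$\begin{aligned}\xi_e&=d_0(\pi f(u),\pi f(v))+\delta_{G_0+e}(f(u),f(v)),\\ \zeta_e&=d_0(\pi f(u),\pi f(v))+\min\{g,\operatorname{dist}_{G_0}(\varphi(u),\varphi(v))\}.\end{aligned}$$

*Step 1: $E\xi_e\ge E\zeta_e-1$.* The probability that $\operatorname{dist}_{G_0}(u,v)\le g$ is at most $(\Delta+1)^g/M_1$.

Next consider walks of length less than $g$ from $f(u)$ to $f(v)$ in the label graph of $G_0+e$. If such a walk uses $e$ an odd number of times, then its projection to $G_0+e$ and the sum of its steps determine $\sigma_e$. By (2), a walk of this kind exists with probability at most $(\Delta+2)^g2^{-D/2}$. The two probabilities sum to less than $1/g$.

Outside these two events, every such walk crosses $e$ an even number of times, and in alternating directions. Remove from its projection everything from the first crossing through the last. What remains is a walk in $G_0$ from $\varphi(u)$ to $\varphi(v)$, so $\xi_e\ge\zeta_e$. In all cases $\xi_e\ge\zeta_e-g$.

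*Step 2: $E\zeta_e+\operatorname{att}(f)\ge c_1g/21-1$.* Independently choose a uniform vertex $u_x$ over each $x\in V(X)$. Form a subgraph of $G_0$ from the vertices $\varphi(u_x)$ and, for each $xx'\in E(X)$, a shortest path between $\varphi(u_x)$ and $\varphi(u_{x'})$ if that path is shorter than $g$. This subgraph has $O(g|V(X)|)$ vertices, so it is $g$-sparse.

Partition it by Lemma 1 with $h=g$, and choose a representative in each component. Let $f'(x)$ be the projection to $X$ of the representative of $\varphi(u_x)$. Then $d_0(f'(x),\pi f(u_x))\le3g$.

For an edge $xx'$, the vertices $\varphi(u_x)$ and $\varphi(u_{x'})$ are separated with probability at most $(3/g)\min\{g,\operatorname{dist}_{G_0}(\varphi(u_x),\varphi(u_{x'}))\}$. If they are not separated, $f'(x)=f'(x')$. If they are, then
$$d_1(f'(x),f'(x'))\le d_0(\pi f(u_x),\pi f(u_{x'}))+7g.$$
Also $d_1(x,f'(x))\le d((u_x,0),f(u_x))+4g$. Apply Lemma 5 to $f'$ and take expectations to obtain $c_1g\le21E\zeta_e+\operatorname{att}(f)+4$.

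*Step 3: all maps at once.* The variables $\xi_e$, $e\in Z$, are independent and bounded by $O(g^2)$, and $|Z|\ge g^6|V(G)|/2$. By Hoeffding's inequality, their average falls more than $1$ below its mean with probability $\exp(-\Omega(g^2|V(G)|))$. There are only $\exp(O(g\log g)|V(G)|)$ maps $f$. So, with probability $1-o(1)$ over $G$ and $Z$,
$$\mathop{\rm avg}_{e\in Z}\xi_e+\operatorname{att}(f)\ge c_1g/22\quad\text{for all }f.\tag{4}$$

*Step 4: restoring the edges.* Fix $G$, with its shifts and with maximum degree at most $\Delta$, for which (4) holds for at least half of the sets $Z$. Fix any $f$, and average over $Z$:
$$\mathop{\rm avg}_{e\in E(G)}E_Z[\xi_e\mid e\in Z]+\operatorname{att}(f)\ge c_1g/44.$$
If $e=uv$ has $\delta_G(f(u),f(v))=g$, then $\xi_e=d(f(u),f(v))$. Otherwise, fix a shortest path between these labels in the label graph of $G$. Given $e\in Z$, the path uses another edge of $Z$ with probability at most $g\cdot g^{-2}$. In both cases $E_Z[\xi_e\mid e\in Z]\le d(f(u),f(v))+1$. The lemma follows. □

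### 4.2 The Instance

Fix $G$ as in Lemma 6. The metric space $(T,d)$ now depends only on $g$. Given $n$, let $M=\lfloor n/|V(G)|\rfloor$, and let $H$ be an $(M,1)$-sample of $G$. Each edge of $H$ inherits the shift of the edge of $G$ from which it was drawn. Write $\bar v\in V(G)$ for the vertex under $v\in V(H)$.

The nonterminals are $V(H)$, padded with isolated nodes to make $n$ in all. The edges of $H$ have equal weights summing to $1$. In addition, each $v$ with $\pi\bar v\in U$ is joined to the terminal $(\bar v,0)$. These edges have equal weights summing to $1/g$.

**LEMMA 7.** *If $r\ge2$ and $M\ge r|V(G)|\Delta^{7000g}$, then with probability at least $0.9$ the instance has a level-$r$ solution of value at most $5$.*

PROOF. Assign $v$ to $(\bar v,a_v)$, with $a$ governed by Lemma 3. On the edges of $H$, the term $d_0$ contributes at most $1$. The term $\delta_G$ contributes at most $2$ on nonexceptional edges and at most $1$ on exceptional edges. The edges to terminals have length at most $g$, so they contribute at most $1$. □

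**THEOREM 8.** *There are constants $c_2,C>0$ such that, for every large $g$, the space $(T,d)$ satisfies $|T|\le g^{Cg}$ and $\operatorname{diam}(d)\le Cg^2$ and has the following property. Whenever $2\le r\le n/g^{Cg}$, some 0-EXTENSION instance on $(T,d)$ with $n$ nonterminals has optimum at least $c_2g$ and a level-$r$ solution of value at most $5$.*

*Consequently, let $k\ge16$, $A\ge1$, and $2\le r\le n/k$. On instances with $n$ nonterminals, at most $k$ terminals, and $\operatorname{diam}(d)\le A$, level $r$ has integrality ratio*
$$\Theta\left(\min\left\{\frac{\log k}{\log\log k},\ \sqrt A\right\}\right).$$

PROOF. For a large enough $C$, Lemma 7 applies. Fix $f:V(H)\to T$ before drawing the edges of $H$. Define $\bar f:V(G)\to T$ by evaluating $f$ at an independent uniform vertex of each fiber. The expected cost of $f$ equals $E\operatorname{cost}_G(\bar f)$, which is at least $c_1g/50$.

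The graph $H$ has at least $g^8|V(H)|/2$ independent edges, each of length $O(g^2)$. Hoeffding's inequality and a union bound over the $|T|^{|V(H)|}$ assignments show that, with probability $1-o(1)$, every assignment costs at least $c_1g/50-1$. This proves the first statement.

For the second, take the largest $g$ with $g^{Cg}\le k$ and $Cg^2\le A$. If no sufficiently large $g$ qualifies, the claimed bound is a constant. The matching upper bounds are those of [8] and [12]. □

For example, taking $k=n^\epsilon$ with $\epsilon>0$ fixed gives ratio $\Omega(\log n/\log\log n)$ at level $n^{1-\epsilon}$.

## 5. ARBITRARY RELAXATIONS OF 0-EXTENSION

Fix $(T,d)$ and $n$. A *semidefinite formulation of size $s$* consists of an affine section $P$ of the cone of $s\times s$ positive semidefinite matrices, a point $p_f\in P$ for each assignment $f$, and an affine function $L_w$ for each weight function $w$. We require $L_w(p_f)$ to be the cost of $f$ under $w$. Neither $P$ nor $p_f$ depends on $w$. The relaxed optimum is $\inf_PL_w$. Linear programs are a special case.

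We use two known facts. First, if a family of affine functions is nonnegative on $P$, then the matrix of their values at points of $P$ has positive semidefinite rank at most $s+1$ [10].

The second is Theorem 1.8 of Lee, Raghavendra, and Steurer [15]. Suppose that $h:\{0,1\}^q\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most $r$. Then the matrix $(h(x_J))$, indexed by the $q$-subsets $J\subseteq[N]$ and the points $x\in\{0,1\}^N$, has positive semidefinite rank $\Omega_h((N/\log N)^{(r-1)/2})$.

**THEOREM 9.** *For every large fixed $k$, there is a metric on at most $k$ terminals for which every family of semidefinite formulations of size $n^{O(1)}$ has integrality ratio $\Omega(\log k/\log\log k)$ for all large $n$.*

PROOF. Take the largest $g$ with $g^{Cg}\le k$. Fix any $r\ge2$ and a corresponding instance $H$ from Theorem 8. Let $h(a)$ be the cost of $v\mapsto(\bar v,a_v)$, minus $6$. This is a nonnegative function of $q=D|V(H)|$ bits. Since $\tilde Eh<0$, it satisfies the hypothesis of [15].

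Given a large $n$, put $N=\lfloor(n/|V(G)|)^{1/D}\rfloor$, and use the nonterminals $V(G)\times[N]^D$, padded as before. A point $x\in\{0,1\}^N$ assigns $(u,i_1,\dots,i_D)$ to the terminal $(u,(x_{i_1},\dots,x_{i_D}))$. Splitting a $q$-subset $J$ into consecutive $D$-tuples places a copy of the instance on these nonterminals. On that copy, $x$ has cost $h(x_J)+6$.

If the ratio is at most $c_2g/6$, then $L_w-6\ge0$ on $P$ for each copy. Hence $s+1=\Omega_h((N/\log N)^{(r-1)/2})$. Since $D$ is fixed and $r$ is arbitrary, this exceeds any given polynomial in $n$. □

## 6. AN $O(\log(2n/r))$ ROUNDING ALGORITHM FOR METRIC LABELING

We adapt the hitting-set method of Charikar, Makarychev, and Makarychev [4] and the partitioning procedure of [3]. For $r<2\sqrt n$, the $O(\log n)$ rounding of the earthmover relaxation in [1] suffices. So assume $2\sqrt n\le r\le n$, and put $m=\lceil n/r\rceil$. Then $m+1\le r$ and $r\ge4$.

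For $u\ne v$, let $\delta(u,v)=\tilde E\,d(f(u),f(v))+\epsilon$, where $\epsilon>0$ is arbitrarily small. This is a metric on the nodes. Let $R(u)$ be the distance from $u$ to its $m$th nearest other node. The function $R$ is positive and $1$-Lipschitz.

Scan the closed balls $B(u,R(u))$ in order of increasing radius, and greedily select disjoint ones. Their centers form a set $N$ of at most $r$ nodes. Each $u$ has a center $s(u)\in N$ with $\delta(u,s(u))\le2R(u)$.

The algorithm picks $\theta$ uniformly from $[1/6,1/3]$ and orders the nodes at random. Node $u$ joins the cluster of the first $x$ with $\delta(u,x)\le\theta R(u)$. The Lipschitz property then gives
$$\delta(u,x)\le R(x)/2,\qquad\delta(u,s(x))\le3R(u).$$
In particular, each cluster has at most $m$ nodes. Draw provisional labels for $N$ from its local distribution. Then label the cluster of each $x$ from the local distribution on that cluster together with $s(x)$, conditioned on the provisional label of $s(x)$.

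**THEOREM 10.** *For $2\le r\le n$, level $r$ has integrality ratio $O(\log(2n/r))$ for METRIC LABELING.*

PROOF. Each node keeps its marginal distribution, so the expected assignment cost is unchanged. Consider an edge $uv$ with $R(u)\ge R(v)$. If its ends share a cluster, its expected length is at most $\delta(u,v)$. Otherwise, the triangle inequality through the two provisional labels bounds its expected length by $\delta(u,v)+12R(u)$.

It remains to bound the separation probability by $O(\log(2m))\,\delta(u,v)/R(u)$. We may assume $\delta(u,v)<R(u)/2$. Put $t_u(x)=\delta(u,x)/R(u)$, and define $t_v$ likewise. At most $2m$ nodes satisfy $\min\{t_u(x),t_v(x)\}\le1/3$, and each of them has $|t_u(x)-t_v(x)|\le3\delta(u,v)/R(u)$.

List these nodes by increasing $\min\{t_u,t_v\}$. Suppose that the $j$th is the first in the random order to capture an end of the edge, and that it captures only one. Then $\theta$ lies between its two values, and it precedes the $j-1$ nodes listed before it. This has probability at most $18\delta(u,v)/(jR(u))$. Sum over $j\le2m$, and let $\epsilon\to0$. □

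## APPENDIX

## A. THE BASE GRAPH

We prove Lemma 5. The constants are chosen in this order: $b$ and $\eta$, then $K_0=120/\eta$ and $K=100K_0/\eta$, and then a multiple $\Lambda$ of $3$ with $\Lambda\ge65K^3$. The integer $g$ is large in terms of all of them.

### A.1 Construction

Let $m$ be the least integer with $\Lambda^m\ge g$. Put $L_i=g\Lambda^i$ for every integer $i$. Let $M=2^{C_0g}$, for a sufficiently large integer constant $C_0$.

We build graphs $Y_{m+1},Y_m,\dots,Y_0$, regarding each edge of $Y_j$ as an interval of length $\Lambda^j$. The graph $Y_{m+1}$ is a single edge.

To obtain $Y_j$, divide each edge of $Y_{j+1}$ into $\Lambda/3$ equal segments, whose ends we call *joints*. Replace each joint by $b$ fibers of $M$ vertices, called its *ports*. Replace each segment $xx'$ by a *block*. The block contains the ports of $x$ and $x'$, two new fibers $I$ and $I'$, and the following $3b$ perfect matchings:

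- one from $I$ to each fiber of $x$;
- $b$ from $I$ to $I'$;
- one from $I'$ to each fiber of $x'$.

Thus a block has four layers of vertices and three layers of $bM$ edges. A port has the same degree as its joint, so all degrees are at most $2b$. Sending ports to their joints, and $I,I'$ to the trisection points of the segment, defines a $1$-Lipschitz map $Y_j\to Y_{j+1}$. By the choice of $C_0$,
$$\text{a ball of radius }3L_j\text{ in }Y_j\text{ contains at most }2(2b+1)^{3g}\le M^{1/4}\text{ vertices.}\tag{5}$$

On the vertices of a block, let $\operatorname{vol}$ denote the sum of degrees within the block, and let $\nu$ be the corresponding probability measure. We choose the matchings so that:

**(P1)** in each block, at least $\eta\operatorname{vol}(W)$ edges leave every set $W$ with $\nu(W)\le1/2$;

**(P2)** every light subgraph of $Y_j$, with $\gamma=M^{-1/4}$, is $g$-sparse.

A union of sufficiently many random perfect matchings is an expander with high probability, and the pendant ports change the expansion by only a constant factor. So there are absolute constants $b$ and $\eta\le1$ for which a random block satisfies (P1) with probability at least $1/2$. Draw the blocks independently, each conditioned on (P1). Any $t$ specified matching edges then appear together with probability at most $(2e/M)^t$.

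Give each possible matching edge weight $11/M>4e/M$, and apply Lemma 2 with $\Delta=22b$ and $\lambda=g$. An obstruction that uses a given block meets $I$ or $I'$, so these obstructions have total weight at most $4(22b)^{5g}\gamma\le1/2$.

An obstruction $O$ of weight $x_O$ that uses $q$ blocks appears with probability at most $2^{-q}x_O$. The product of $1-x_{O'}$ over the obstructions sharing a block with $O$ is at least $2^{-q}$. By the Lovász Local Lemma, all obstructions can be avoided. This gives (P2).

Let $X=Y_0$. It is connected and has $(\Lambda bM)^{m+1}=g^{O(g)}$ edges. Write $\operatorname{dist}_i$ for the distance between images in $Y_i$, which is nonincreasing in $i$. Define
$$d_0=\max_{1\le i\le m}\min\{L_i,\operatorname{dist}_i\}.$$
Then $d_0\le1$ on edges, and $d_0\le d_1\le L_m=O(g^2)$. For $1\le i\le m$,
$$d_1\le\max\{L_{i-1},\operatorname{dist}_i\},\qquad d_1<L_i\ \Longrightarrow\ \operatorname{dist}_i\le d_1.\tag{6}$$
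Finally, fix an end $u^*$ of $Y_{m+1}$, and let $U$ be the set of vertices of $X$ over it.

### A.2 Maps of One Block

Two standard consequences of (P1) will be used. Deleting less than an $\eta$ fraction of a block's edges leaves a component of measure greater than $1/2$. Also, if $\nu(\psi\le R)\ge1/2$ for a real function $\psi$, then integrating (P1) over level sets gives
$$E_\nu\psi\le R+\frac1\eta\mathop{\rm avg}_{uv}|\psi(u)-\psi(v)|.\tag{7}$$

For a map $\varphi$ from the vertices of a block to $V(X)$, the *stretch* of an edge $uv$ is $d_1(\varphi(u),\varphi(v))$. Let $z$ be the average stretch, and put $\operatorname{rad}\varphi=\min_{t\in V(X)}E_\nu\,d_1(\varphi(u),t)$.

**LEMMA 11.** *For every block, every $\varphi$, and every integer $i$:*

*(a) if $z\le L_i/K_0$, then $\operatorname{rad}\varphi\le K_0L_i$;*

*(b) if $\operatorname{rad}\varphi\le L_i/K_0$, then $\operatorname{rad}\varphi\le K_0(z+L_{i-1})$.*

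PROOF. Suppose that deleting less than an $\eta$ fraction of the edges leaves components whose images have $d_1$-diameter at most $R$. Apply (7) to the distance from an image point of the large component to get
$$\operatorname{rad}\varphi\le R+z/\eta.\tag{8}$$
If $z<\eta g$, we may delete all edges with distinct images, so $\operatorname{rad}\varphi\le z/\eta$. This proves (a) for $i\le0$. It also proves (b) for $i\le0$, because in the remaining case $\operatorname{rad}\varphi\le g\le z/\eta$. Since $d_1\le L_m$, part (a) is trivial for $i\ge m$ and part (b) is trivial for $i>m$.

*Splitting.* Let $1\le i\le m$. Round the image in $Y_i$ of each $\varphi(u)$ to a nearest vertex. The *route* in $Y_i$ of an edge of stretch $s<L_i$ is a shortest path between its rounded ends. By (6), it has at most $s/\Lambda^i+1$ edges, hence at most $g$. It stays within $2L_i$ of the image of either end.

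Suppose that the routes of a set $E'$ of such edges have a light union, and let $L_{i-1}\le R\le L_i$. By (P2), Lemma 1 applies to the union with $h=\lfloor R/\Lambda^i\rfloor$. Delete each edge of $E'$ whose route is cut. An edge of stretch $s$ is deleted with probability at most $6s/R+6\Lambda/g$.

For some outcome, therefore, we delete at most a $6z/R+o(1)$ fraction of the block's edges. By (6), each component formed by the surviving edges of $E'$ has an image of $d_1$-diameter at most $4R$. We call this *splitting $E'$ in $Y_i$ at scale $R$*.

*Part (a), for $1\le i<m$.* Delete the edges of stretch at least $L_i$, and route the rest in $Y_i$. Call a fiber *heavy* if the routes visit more than $M^{3/4}$ of its vertices. There are at most $3b(g+1)M^{1/4}$ heavy fibers. Each lies over one point of $Y_{i+1}$. Let $Q$ be the set of these points.

For $\tau\in[2L_i,3L_i]$, call $u$ *near* if the image of $\varphi(u)$ in $Y_{i+1}$ is within $\tau$ of $Q$, and *far* otherwise. For some $\tau$, the remaining edges between near and far vertices form at most a $z/L_i$ fraction of the block's edges. Delete them.

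The routes of edges between far vertices avoid all heavy fibers. Split these edges in $Y_i$ at scale $L_i$. For edges between near vertices, the routes in $Y_{i+1}$ stay within $3L_{i+1}$ of $Q$. By (5), they visit at most $|Q|M^{1/4}\le M^{3/4}$ vertices. Split these edges in $Y_{i+1}$, again at scale $L_i$.

The total fraction deleted is at most $14z/L_i+o(1)<\eta$. By (8), $\operatorname{rad}\varphi\le4L_i+z/\eta\le K_0L_i$.

*Part (b), for $1\le i\le m$.* Put $R=\max\{L_{i-1},28z/\eta\}$. If $R>L_i$, then $\operatorname{rad}\varphi\le L_i<28z/\eta$, and we are done. Otherwise, let $t$ attain $\operatorname{rad}\varphi$. Delete the edges of stretch at least $L_i$, and the edges with an end $u$ such that $d_1(\varphi(u),t)\ge L_i$.

The remaining routes in $Y_i$ stay within $3L_i$ of the image of $t$, so their union is light by (5). Split at scale $R$. The total fraction deleted is at most $2/K_0+7z/R+o(1)<\eta$. By (8), $\operatorname{rad}\varphi\le4L_{i-1}+113z/\eta$. □

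### A.3 The Induction

Fix $f:V(X)\to V(X)$. For a vertex or joint $x$ of any $Y_j$, let $\mu_x$ be the distribution of $f(v)$ for a uniform vertex $v$ of $X$ over $x$. For a joint, this is the average of the distributions of its ports. Put
$$\rho(x)=\min_{t\in V(X)}E_{s\sim\mu_x}d_1(s,t).$$
Let $\operatorname{emd}$ denote earthmover distance over $d_1$, the least expected distance under a coupling. Then $|\rho(x)-\rho(x')|\le\operatorname{emd}(\mu_x,\mu_{x'})$.

For an edge $e=uv$ of $Y_0$, put $w_e=d_1(f(u),f(v))$. For a block $\Gamma$, let $\bar w_\Gamma$ be the average of $w$ over its edges. For an edge $e$ of $Y_{j+1}$, put
$$w_e=\sum_\Gamma3\bar w_\Gamma=\Lambda\mathop{\rm avg}_\Gamma\bar w_\Gamma,\tag{9}$$
where $\Gamma$ ranges over the blocks replacing $e$. By induction and convexity of $\operatorname{emd}$, the average distributions of any two vertex layers of $\Gamma$ are within $3\bar w_\Gamma$ of each other. Hence the distributions of any two joints on $e$, including its ends, are within $w_e$ of each other.

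**LEMMA 12.** *Let $x$ be an end joint of a block $\Gamma$, let $\rho_\Gamma$ be a $\nu$-median of $\rho$ on $\Gamma$, and put $y=\rho_\Gamma+\bar w_\Gamma$. For every integer $i$:*

*(a) if $y\le L_i/K$, then $\rho(x)\le KL_i$;*

*(b) if $\rho(x)\le L_i/K$, then $\rho(x)\le K(y+L_{i-1})$.*

PROOF. By (7), $E_\nu\rho\le y/\eta$. Let $\varphi(u)$ be a point attaining $\rho(u)$. The stretch of $uv$ is at most $\rho(u)+w_{uv}+\rho(v)$, so $z\le3y/\eta$. The ports of $x$ have measure $1/6$, and each layer's average distribution is within $3\bar w_\Gamma$ of $\mu_x$. These two facts give
$$\rho(x)\le6(\operatorname{rad}\varphi+y/\eta),\qquad\operatorname{rad}\varphi\le\rho(x)+4y/\eta.$$
Part (a) follows from Lemma 11(a) and the first inequality. Part (b) is immediate if $y\ge L_i/K^2$. Otherwise, the second inequality gives $\operatorname{rad}\varphi\le L_i/K_0$, and Lemma 11(b) and the first inequality finish the proof. □

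Put $\alpha=1/(32K^2)$ and $\varepsilon=\alpha\eta/2$. The next lemma carries the same constants through all stages. Its second assertion gives a surplus on edges with an intermediate value of $\rho$. By expansion, this surplus pays for the edges on which $\rho$ is small.

**LEMMA 13.** *For every edge $e$ of every $Y_j$, every end $u$ of $e$, and every integer $i$:*

*(I) if $\rho(u)\ge\alpha L_i$, then $w_e\ge\varepsilon L_i$;*

*(II) if $L_i/(4K)\le\rho(u)\le L_i/(2K)$, then $w_e\ge\varepsilon L_i/\eta$.*

PROOF. We use induction on $j$, for all $i$ together. In $Y_0$ we have $\rho=0$, so there is nothing to prove. Let $e$ be an edge of $Y_{j+1}$.

Suppose that (II) fails, so $w_e<\alpha L_i/2$. Every joint $x$ on $e$ then has $L_i/(8K)\le\rho(x)\le L_i/K$. For every block $\Gamma$ of $e$, Lemma 12(b) gives
$$\rho_\Gamma+\bar w_\Gamma+L_{i-1}\ge4\alpha L_i.$$
Since $\bar w_\Gamma\le w_e$ and $L_{i-1}\le\alpha L_i$, we get $\rho_\Gamma\ge\alpha L_i$. So at least half of the edges of $\Gamma$ satisfy the hypothesis of (I), and $\bar w_\Gamma\ge\varepsilon L_i/2$. By (9), $w_e\ge\Lambda\varepsilon L_i/2\ge\varepsilon L_i/\eta$, a contradiction.

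Suppose that (I) fails. Every joint $x$ on $e$ then has $\rho(x)\ge\alpha L_i/2>KL_{i-1}$. By (9), some block $\Gamma$ of $e$ has $\bar w_\Gamma<\varepsilon L_{i-1}$. Lemma 12(a), with index $i-1$, gives $\rho_\Gamma>L_{i-1}/(2K)$. Hence the set
$$W=\{v\in V(\Gamma):\rho(v)<L_{i-1}/(4K)\}$$
has measure at most $1/2$.

By (I), each edge of $\Gamma$ that misses $W$ has $w\ge\varepsilon L_{i-1}$. Each edge that leaves $W$ has $w\ge\varepsilon L_{i-1}/\eta$. Indeed, this follows from (II) if its outer end has $\rho\le L_{i-1}/(2K)$. Otherwise, $\rho$ changes along the edge by at least $L_{i-1}/(4K)\ge\varepsilon L_{i-1}/\eta$.

By (P1), at least an $\eta$ fraction of the edges touching $W$ leave it. So the edges touching $W$ also have average $w$ at least $\varepsilon L_{i-1}$. Therefore $\bar w_\Gamma\ge\varepsilon L_{i-1}$, a contradiction. □

PROOF OF LEMMA 5. The set $U$ is spread evenly over the $bM$ ports of $u^*$ in $Y_m$. By (5), for each $t\in V(X)$, at least half of $U$ is at $d_1$-distance $L_m$ from $t$. Thus
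$$\rho(u^*)\ge L_m/2-\mathop{\rm avg}_{x\in U}d_1(x,f(x)).$$
If the last average is at least $L_m/4\ge g^2/4$, then the second term in Lemma 5 is at least $g/4$.

Otherwise $\rho(u^*)\ge L_m/4$, and Lemma 13(I) gives $w_e\ge\varepsilon g\Lambda^m$ for the single edge $e$ of $Y_{m+1}$. By (9), $w_e$ equals $\Lambda^{m+1}$ times the first term in Lemma 5. That term is therefore at least $\varepsilon g/\Lambda$. The lemma holds with $c_1=\varepsilon/\Lambda$. □
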